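\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,adjustbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\PD}{\mathbb S^p_{++}}
\newcommand{\PSD}{\mathbb S^p_{+}}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Vh}{\widehat V}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\Ssm}{\Sigma^{\mathrm{sm}}}
\newcommand{\B}{\mathcal B}
\newcommand{\opt}{^\star}
\newcommand{\Let}{\triangleq}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xl}{\underline x}
\DeclareMathOperator{\conv}{conv}
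\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Distributionally Robust Joint Covariance-Precision Estimation\\ with Nonconvex Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Nguyen and Xu estimate a covariance matrix together with its inverse by minimizing a worst-case combination of the Frobenius and Stein losses over a divergence ball. Their convex reformulation and their quasi-closed form both require a convex divergence. We remove this requirement. The model has a convex reformulation for every ambiguity set on which it is bounded below. For affine-invariant divergences whose generator has one inflection point, we construct the estimator at every radius. It shrinks the spectrum from both sides, and it raises the smallest eigenvalues by a water-filling rule. For a family containing the Fisher--Rao, inverse Stein, Jensen--Bregman and R\'enyi divergences, three scalars determine the estimator in any dimension. For this family we also find the exact radius up to which the formula from the convex case stays valid for all nominal matrices. This radius does not depend on the dimension, and it equals $\sqrt2$ for the affine-invariant Riemannian distance.
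\end{abstract}

\section{Introduction}

Many decision models take as input both the covariance matrix $\Sigma_0$ of a random vector $\xi\in\R^p$ and the precision matrix $\Sigma_0^{-1}$. When data are scarce, the sample covariance matrix $\Sh$ is a poor source for either one. Its spectrum is too dispersed, and inversion magnifies the errors in its small eigenvalues. Shrinkage estimators respond by keeping the eigenvectors of $\Sh$ and moving its eigenvalues closer together, linearly \citep{LW04} or nonlinearly \citep{LW12}.

Distributionally robust optimization derives such estimators from a worst-case principle. \citet{NKM22} obtain a shrinkage estimator of the precision matrix from a Wasserstein ball, and \citet{Xie26} recovers it from adversarial perturbations of the data. \citet{YRKN24} estimate the covariance matrix over a range of divergence balls. Two of their seven examples, the Fisher--Rao and inverse Stein divergences, are nonconvex. In these models all eigenvalues move in the same direction.

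The SCOPE model of \citet{CNX25} estimates the two matrices jointly and pulls the eigenvalues towards a positive target from both sides. Their Theorem~1 gives a convex reformulation when the divergence is convex, differentiable and coercive. Their Theorem~2 expresses the estimator through one Lagrange multiplier when the divergence is also spectral. They point out that the geodesic minimax theorem used by \citet{YRKN24} does not apply to the joint model, and they restrict attention to convex divergences. To our knowledge the nonconvex case has not been solved since. It includes all divergences in Table~\ref{tab:div}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|l|c|c|c|c|}
\hline
Divergence & $(\alpha,\beta)$ & Generator $g(x)$ & Inflection $x_0$ & Critical radius $2g(x_0)$\\ \hline
Fisher--Rao & $(0,0)$ & $\frac12\log^2x$ & $e$ & $1$\\ \hline
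Inverse Stein & $(1,0)$ & $\frac1x-1+\log x$ & $2$ & $2\log2-1$\\ \hline
Jensen--Bregman & $(\frac12,\frac12)$ & $4\log\frac{1+x}{2\sqrt x}$ & $1+\sqrt2$ & $4\log\frac{1+\sqrt2}{2}$\\ \hline
R\'enyi, $0<\alpha\ne1$ & $(\alpha,1-\alpha)$ & $\frac{\log(\alpha x+1-\alpha)-\alpha\log x}{\alpha(1-\alpha)}$ & $1+\frac1{\sqrt\alpha}$ & $\frac2\alpha\log(1+\sqrt\alpha)+\frac{\log\alpha}{1-\alpha}$\\ \hline
\end{tabular}
\end{adjustbox}
\caption{Nonconvex divergences $D(S,\Sh)=\sum_i g(\lambda_i(\Sh^{-1/2}S\Sh^{-1/2}))$, normalized so that $g''(1)=1$. The parameters $(\alpha,\beta)$ are explained in Section~\ref{sec:logdet}. The last row is $2/\alpha$ times the R\'enyi divergence of order $\alpha$ of $\mathcal N(0,\Sh)$ from $\mathcal N(0,S)$.}
\label{tab:div}
\end{table}

\noindent\textbf{Contributions.} We extend both theorems of \citet{CNX25} beyond convexity.
\begin{itemize}
\item The convex reformulation holds for an arbitrary divergence once the ball is replaced by its closed convex hull (Theorem~\ref{thm:hull}). This step is an instance of the maximum entropy principle of \citet{GD04}. The main work is to solve the resulting problem, since the hull is not given explicitly.
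\item For affine-invariant divergences with at most one inflection point, we construct the estimator at every radius (Theorem~\ref{thm:main}). It moves each eigenvalue towards the target, preserves their order and lowers the condition number (Theorem~\ref{thm:shrink}).
\item For a two-parameter family containing Table~\ref{tab:div}, the construction is governed by a probability measure on the line with at most two atoms, whatever the dimension. One atom does not always suffice (Theorem~\ref{thm:two}).
\item For the same family, the formula of \citet{CNX25} is correct for all nominal matrices exactly when the radius is at most $2g(x_0)$ (Theorem~\ref{thm:radius}). For larger radii the minimax equality can fail.
\end{itemize}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:rep} constructs the estimators, and Section~\ref{sec:radius} determines the critical radius. The proofs are in the appendix.

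\medskip
\noindent\textbf{Notations.} We write $\PSD$ and $\PD$ for the positive semidefinite and positive definite $p\times p$ matrices, and $\la\cdot,\cdot\ra$ for the Euclidean or trace inner product. Eigenvalues $\lambda_i(\cdot)$ are listed in nondecreasing order, and $\Sh=\Vh\diag(\lh)\Vh^\top$ is a fixed spectral decomposition with $\lh_1\le\dots\le\lh_p$. The vector of ones is $\mathbf 1$, and $[a]_+=\max\{a,0\}$. Throughout, $p\ge2$.

\section{Joint Estimation over a Nonconvex Ambiguity Set}\label{sec:model}

Fix a weight $\tau>0$, a radius $\rho>0$ and a divergence $D$. Put $t\Let\tau^{-1/2}$ and
\[
\B\Let\{S\in\PSD: D(S,\Sh)\le\rho\}.
\]
The model of \citet{CNX25} guards against all centered distributions whose covariance matrix lies in $\B$. It reads
\begin{equation}\tag{RO}\label{RO}
\min_{\substack{\Sigma,X\in\PD\\ X\Sigma=I}}\ \sup_{S\in\B}\ \Big\{f(\Sigma,X,S)\Let-\log\det X+\la X,S\ra+\frac\tau2\big(\|\Sigma\|_F^2-2\la\Sigma,S\ra\big)\Big\}.
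\end{equation}
For convex divergences they show that the optimal $\Sigma$ maximizes
\[
\ell(\Sigma)\Let\log\det\Sigma-\frac\tau2\|\Sigma\|_F^2
\]
over $\B$. The unconstrained maximizer $tI$ of $\ell$ is the shrinkage target.

\medskip
\noindent\textbf{Difficulty of the nonconvex case and comparison with \citet{YRKN24}.} In the covariance-only model, nature maximizes $-\la\Sigma,S\ra$. It only wants to lower eigenvalues, and the generators in Table~\ref{tab:div} are convex to the left of $1$. In \eqref{RO} the coefficient of $S$ is $\Sigma^{-1}-\tau\Sigma$, which is typically indefinite. Nature now also wants to raise eigenvalues, and beyond the inflection point each further increase costs less. It may therefore spend much of its budget on a single direction and choose that direction at random. We will see that pure saddle points need not exist, so a stronger minimax theorem cannot settle the problem.

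\section{Representation of the Estimators without Convexity}\label{sec:rep}

\subsection{Convex Reformulation over the Hull}

Let $\mathcal C$ be the closed convex hull of $\B$, and consider the convex problem
\begin{equation}\tag{P-Hull}\label{Hull}
\max_{\Sigma\in\mathcal C\cap\PD}\ \ell(\Sigma).
\end{equation}

\begin{theorem}[Convex reformulation for an arbitrary ambiguity set]\label{thm:hull}
Let $\B$ be any nonempty subset of $\PSD$. If $\mathcal C\cap\PD=\emptyset$, then \eqref{RO} is unbounded below. Otherwise the following hold.
\begin{enumerate}
\item Problem \eqref{Hull} has a unique solution $\Sigma\opt$.
\item The unique solution of \eqref{RO} is $(\Sigma\opt,(\Sigma\opt)^{-1})$, and the optimal value is $p+\ell(\Sigma\opt)$.
\item If $\B$ is closed, then exchanging the minimization and the maximization in \eqref{RO} preserves the value if and only if $\Sigma\opt\in\B$.
\end{enumerate}
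\end{theorem}

When $\B$ is closed and convex, this recovers \citet[Theorem~1]{CNX25}.

\subsection{Reduction to the Spectrum}

To solve \eqref{Hull} we need information about the hull. We obtain it for the following class.

\begin{assumption}[Affine-invariant divergence]\label{ass:aff}
We have $\Sh\in\PD$ and $D(S,\Sh)=\sum_{i=1}^p g(\lambda_i(\Sh^{-1/2}S\Sh^{-1/2}))$. The generator $g$ equals $+\infty$ outside an interval $J=(\xl,\infty)$ with $0\le\xl<1$. On $J$ it is twice continuously differentiable, tends to $+\infty$ at both ends and satisfies $g(1)=g'(1)=0$. The function $m(x)\Let xg'(x)$ is strictly increasing.
\end{assumption}

The last condition says that $g$ is strictly convex in $\log x$. Under Assumption~\ref{ass:aff} the set
\[
K\Let\Big\{z\in J^p:\ \sum_{i=1}^p g(z_i)\le\rho\Big\}
\]
is compact, invariant under permutations and star-shaped about its interior point $\mathbf 1$.

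\begin{proposition}[Reduction to a vector problem]\label{prop:vec}
Suppose that $\mathcal C\cap\PD\neq\emptyset$ and that $D(OSO^\top,O\Sh O^\top)=D(S,\Sh)$ for all $S\in\PSD$ and all orthogonal $O$. Then $\Sigma\opt=\Vh\diag(s\opt)\Vh^\top$ for some vector $s\opt$. Under Assumption~\ref{ass:aff} we have $s_i\opt=\lh_ix_i\opt$, where $x\opt$ is the unique solution of
\begin{equation}\tag{P-Vec}\label{Vec}
\max_{x\in\conv K}\ \sum_{i=1}^p\Big(\log x_i-\frac\tau2\lh_i^2x_i^2\Big).
\end{equation}
\end{proposition}

The second assertion uses the standard majorization argument for spectral sets; see \citet[Lemma~2.1]{SS20} and \citet{KTR22}. The first assertion already shows that, for a closed convex ball, the passage to eigenvalues needs no rearrangement property. For a nonconvex ball, however, the spectral assumptions of \citet{CNX25} are not enough: the values of $D$ on commuting matrices no longer determine the estimator.

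\begin{example}[Same generator, different estimators]\label{ex:LE}
The log-Euclidean divergence $\frac12\|\log S-\log\Sh\|_F^2$ agrees with the Fisher--Rao divergence on commuting matrices. Fix any $\rho>0$. Take $p=2$, $\tau=1$, $\Sh=\diag(e^{-q},1)$ with $q>\sqrt\rho$, and $\delta=\rho/q^2$. The two rotations of $\Sh$ through $\pm\arcsin\sqrt\delta$ lie in the log-Euclidean ball. Their average is $\diag(\delta+(1-\delta)e^{-q},\,1-\delta+\delta e^{-q})$. Since $\log s-s^2/2\le-\frac12$, Theorem~\ref{thm:hull} and Proposition~\ref{prop:vec} give
\[
\log s_1\opt-\tfrac12\ \ge\ \ell(\Sigma\opt)\ \ge\ \log(\delta(1-\delta))-1 .
\]
Hence $s_1\opt\ge\delta(1-\delta)/2$. The Fisher--Rao estimator instead has $s_1\opt\le e^{-q+\sqrt{2\rho}}$ by \eqref{Vec}. The two estimators differ for large $q$.
\end{example}

The estimator equals the target $tI$ exactly when $(t/\lh_1,\dots,t/\lh_p)\in\conv K$. We set this case aside.

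\begin{assumption}[Nontrivial radius]\label{ass:rad}
The vector $(t/\lh_1,\dots,t/\lh_p)$ does not belong to $\conv K$.
\end{assumption}

This implies $\rho<\rho_{\max}\Let\sum_i g(t/\lh_i)$. For $\rho<\rho_{\max}$, the formula of \citet[Theorem~2]{CNX25} still makes sense under Assumption~\ref{ass:aff}. For $\gamma,b>0$ let $\varphi(\gamma,b)$ be the root $a\in bJ$ of
\begin{equation}\label{eq:sm}
1-\tau a^2=\gamma\, m(a/b).
\end{equation}
The left side minus the right side decreases strictly from positive to negative values, so there is exactly one root. It lies between $t$ and $b$, and it moves continuously towards $b$ as $\gamma$ grows. Thus $\sum_i g(\varphi(\gamma,\lh_i)/\lh_i)$ decreases strictly from $\rho_{\max}$ to $0$, and it equals $\rho$ at a unique $\gamma\opt>0$. We call
\[
\Ssm\Let\Vh\diag\big(\varphi(\gamma\opt,\lh_1),\dots,\varphi(\gamma\opt,\lh_p)\big)\Vh^\top
\]
the \emph{single-multiplier estimator}. By construction it belongs to $\B$.

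\subsection{Quasi-closed Form at Every Radius}

\begin{assumption}[At most one inflection point]\label{ass:infl}
There is $x_0\in(1,\infty]$ such that $g''>0$ on $(\xl,x_0)$ and $g''<0$ on $(x_0,\infty)$.
\end{assumption}

Let $\psi$ be the inverse of $g'$ on the convex branch $\{x\in J:x\le x_0\}$. Since $g'\to-\infty$ at $\xl$, the number $\psi(ug'(y))$ is defined for all $u\le1$ and $y>1$.

We first describe the best responses of nature. Let $\mathcal R\Let\{r\in\R^p:r_1=1,\ r_i\le1\ \forall i\}$. For $r\in\mathcal R$ and $y>1$, define a candidate spectrum, its cost and its payoff by
\[
z(y)\Let\big(y,\psi(r_2g'(y)),\dots,\psi(r_pg'(y))\big),\qquad
T_r(y)\Let\sum_{i=1}^p g(z_i(y)),\qquad Q_r(y)\Let\la r,z(y)\ra .
\]
Let $z^{(k)}(y)$ be $z(y)$ with coordinates $1$ and $k$ exchanged, and put
\[
M(r)\Let\argmax\{Q_r(y):\ y>1,\ T_r(y)=\rho\}.
\]

\begin{proposition}[Worst-case spectra]\label{prop:worst}
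Let Assumptions~\ref{ass:aff} and~\ref{ass:infl} hold.
\begin{enumerate}
\item If $c\ne0$ has no positive entry, then $\la c,\cdot\ra$ has a unique maximizer over $K$.
\item If $r\in\mathcal R$, then the maximizers of $\la r,\cdot\ra$ over $K$ are exactly the vectors $z^{(k)}(y)$ with $y\in M(r)$ and $r_k=1$.
\end{enumerate}
\end{proposition}

Nature thus chooses the size $y$ and the position $k$ of a single spike. We parametrize the estimator by the law of $y$. The law of $k$ will be determined by water-filling.

For $c\in\R$ and $b>0$, the positive root $x$ of $1/x-\tau b^2x=c$ is
\[
\chi(c,b)\Let\frac{2}{c+\sqrt{c^2+4\tau b^2}} .
\]
It is strictly decreasing in both arguments, and it runs from $\infty$ to $0$ as $c$ runs through $\R$. Let $\pi=\sum_j\pi_j\delta_{y_j}$ be a finitely supported probability measure on $(1,\infty)$, with mean $\bar y_\pi$. Put
\[
\Psi_\pi(u)\Let\sum_j\pi_j\,\psi(ug'(y_j)),\qquad u\le1 .
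\]
This function is continuous and strictly increasing. The \emph{level} $\eta_\pi$ is the unique real root $\eta$ of the monotone equation
\begin{equation}\label{eq:level}
\chi(\eta,\lh_1)+\sum_{i=2}^p\big[\chi(\eta,\lh_i)-\Psi_\pi(1)\big]_+=\bar y_\pi .
\end{equation}
If $\eta_\pi>0$, we define the eigenvalue mapping $\Phi$ by
\begin{equation}\label{eq:Phi}
u_\pi(b)\Let\max\{u\le1:\ \Psi_\pi(u)\le\chi(\eta_\pi u,b)\},\qquad
\Phi(\pi,b)\Let b\,\chi(\eta_\pi u_\pi(b),b).
\end{equation}
Since $\bar y_\pi\ge\Psi_\pi(1)$ and $\lh_1$ is the smallest eigenvalue, \eqref{eq:level} forces $\chi(\eta_\pi,\lh_1)\ge\Psi_\pi(1)$. Hence $r^\pi\Let(u_\pi(\lh_1),\dots,u_\pi(\lh_p))$ belongs to $\mathcal R$. We call $\pi$ \emph{admissible} if $\eta_\pi>0$ and every atom of $\pi$ lies in $M(r^\pi)$.

\begin{theorem}[Construction of the estimator]\label{thm:main}
Let Assumptions~\ref{ass:aff}--\ref{ass:infl} hold.
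\begin{enumerate}
\item If $\lh_1\ge t$, then $\Sigma\opt=\Ssm$.
\item If $\lh_1<t$, then there is an admissible measure with at most $p$ atoms. For every admissible $\pi$, the solution of \eqref{RO} is
\[
\Sigma\opt=\Vh\diag\big(\Phi(\pi,\lh_1),\dots,\Phi(\pi,\lh_p)\big)\Vh^\top,\qquad X\opt=(\Sigma\opt)^{-1}.
\]
\end{enumerate}
\end{theorem}

The indices with $u_\pi(\lh_i)=1$ form an initial block $\{1,\dots,k\}$. Nature places its spike at random within this block, and there the estimator has the eigenvalues
\[
s_i\opt=\frac{2\lh_i}{\eta_\pi+\sqrt{\eta_\pi^2+4\tau\lh_i^2}} .
\]
Each remaining eigenvalue comes from one monotone scalar equation. If $\pi=\delta_y$ and either $y\le x_0$ or $k=1$, the formula reduces to $\Ssm$ with $\gamma\opt=\eta_\pi/g'(y)$.

\subsection{Two-sided Shrinkage}

The estimator may now lie outside $\B$, but it still corrects the spectrum from both sides. This does not require Assumption~\ref{ass:infl}.

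\begin{theorem}[Shrinkage and order preservation]\label{thm:shrink}
Let Assumptions~\ref{ass:aff} and~\ref{ass:rad} hold.
\begin{enumerate}
\item If $\lh_i\ne t$, then $s_i\opt$ lies strictly between $\lh_i$ and $t$. If $\lh_i=t$, then $s_i\opt=t$.
\item If $\lh_i<\lh_j$, then $1<s_j\opt/s_i\opt<\lh_j/\lh_i$.
\end{enumerate}
In particular, $\Sigma\opt$ has a strictly smaller condition number than $\Sh$ unless $\Sh$ is a multiple of $I$.
\end{theorem}

\subsection{Estimators Induced by Log-Determinant Divergences}\label{sec:logdet}

The alpha-beta log-determinant divergences of \citet{CCA15} have the generators
\[
g(x)=\frac1{\alpha\beta}\log\frac{\alpha x^\beta+\beta x^{-\alpha}}{\alpha+\beta},
\]
extended by continuity in $(\alpha,\beta)$. An equivalent definition covers the limiting cases. Put $\nu=\alpha+\beta$ and $\mu(x)=(1-x^{-\nu})/\nu$, with $\mu(x)=\log x$ if $\nu=0$. Then
\begin{equation}\label{eq:AB}
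J=\{x>0:\beta\mu(x)<1\},\qquad g(1)=0,\qquad xg'(x)=\frac{\mu(x)}{1-\beta\mu(x)} .
\end{equation}

\begin{assumption}[Log-determinant divergence]\label{ass:AB}
We have $\Sh\in\PD$, and $D$ is the affine-invariant divergence with generator \eqref{eq:AB}, where $\alpha\ge0$, $0\le\alpha+\beta\le1$ and $(\alpha,\beta)\neq(0,1)$.
\end{assumption}

The excluded pair gives the convex Kullback--Leibler divergence. By Lemma~\ref{lem:AB} in the appendix, Assumption~\ref{ass:AB} implies Assumptions~\ref{ass:aff} and~\ref{ass:infl} with $x_0<\infty$. The function $\psi$ is explicit for all rows of Table~\ref{tab:div}. For Fisher--Rao, $\psi(v)=\exp(-\mathcal W(-v))$, where $\mathcal W$ is the principal branch of the Lambert function. For the other rows,
\[
\psi(v)=\frac{2}{1-\beta v+\sqrt{(1-\beta v)^2-4\alpha v}} .
\]
In this family the number of parameters in Theorem~\ref{thm:main} does not grow with $p$.

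\begin{theorem}[Two atoms suffice]\label{thm:two}
Let Assumption~\ref{ass:AB} hold.
\begin{enumerate}
\item For every $r\in\mathcal R$ and $\rho>0$, the equation $T_r(y)=\rho$ has at most three roots, and only the smallest and the largest can belong to $M(r)$. Hence every admissible measure has at most two atoms.
\item Fix $(\alpha,\beta)$ and $\tau$. For all sufficiently large $p$, there are $\rho$ and $\Sh$ for which admissible measures exist and all of them have two atoms.
\end{enumerate}
\end{theorem}

Write $r=r^\pi$. Then either $\pi=\delta_y$ and the unknown $y$ satisfies $T_r(y)=\rho$, or $\pi=(1-\omega)\delta_{y_1}+\omega\delta_{y_2}$ and the three unknowns satisfy
\begin{equation}\label{eq:system}
T_r(y_1)=\rho,\qquad T_r(y_2)=\rho,\qquad Q_r(y_1)=Q_r(y_2).
\end{equation}
To test a candidate with $\eta_\pi>0$ for admissibility, one compares payoffs at the two extreme roots of $T_r=\rho$.

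\begin{remark}[Computation]
We do not claim that \eqref{eq:system} can be solved by a single bisection. However, Proposition~\ref{prop:worst} reduces linear optimization over $\conv K$ to a scalar equation, so conditional gradient methods apply to \eqref{Vec}. It also yields an error bound. If $x\in\conv K$ and $c(x)$ is the gradient of the objective of \eqref{Vec}, then
\[
\tau\big\|\Vh\diag(\lh_1x_1,\dots,\lh_px_p)\Vh^\top-\Sigma\opt\big\|_F^2\le\la c(x)-c(x\opt),x\opt-x\ra\le\max_{z\in K}\la c(x),z-x\ra .
\]
\end{remark}

\section{Critical Radius of the Single-Multiplier Formula}\label{sec:radius}

We now determine how far the formula from the convex case extends unchanged.

\begin{theorem}[Sharp dimension-free threshold]\label{thm:radius}
Let Assumption~\ref{ass:AB} hold, with any $p\ge2$ and $\tau>0$.
\begin{enumerate}
\item If $\rho\le2g(x_0)$, then $\B$ is convex. Moreover, $\Sigma\opt=\Ssm$ if $\rho<\rho_{\max}$, and $\Sigma\opt=tI$ otherwise.
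\item If $\rho>2g(x_0)$, then $\B$ is not convex. There is a nonempty open set of matrices $\Sh$ for which $\rho<\rho_{\max}$ and $\Sigma\opt\notin\B$. For these matrices $\Sigma\opt\neq\Ssm$, and the minimax equality in \eqref{RO} fails.
\end{enumerate}
\end{theorem}

In particular, the geodesic ball $\{S:\|\log(\Sh^{-1/2}S\Sh^{-1/2})\|_F\le\varepsilon\}$ is convex in the ordinary sense if and only if $\varepsilon\le\sqrt2$. Radii that vanish with the sample size eventually fall under part~(i). Above the threshold the single-multiplier formula can be far from optimal.

\begin{example}[Size of the discrepancy]
Take the Fisher--Rao divergence and $\Sh=bI$ with $be^{\sqrt{2\rho}}<t$. Then $\Ssm=be^{\sqrt{2\rho/p}}I$. By symmetry and monotonicity, $x\opt$ is the largest multiple of $\mathbf 1$ in $\conv K$. Averaging the permutations of $(e^{\sqrt{2\rho}},1,\dots,1)$ gives
\[
\Sigma\opt\succeq b\,\frac{e^{\sqrt{2\rho}}+p-1}{p}\,I .
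\]
For $p=100$ and $\rho=50$, the single-multiplier formula multiplies $\Sh$ by $e$, while the solution of \eqref{RO} multiplies it by more than $221$.
\end{example}

\section{Concluding Remarks}

The joint covariance-precision model does not need a convex divergence. For the Fisher--Rao, inverse Stein, Jensen--Bregman and R\'enyi divergences, its solution is determined by at most three scalars at every radius, and by one multiplier up to the radius $2g(x_0)$.

Our explicit construction requires affine invariance, and hence a nonsingular nominal matrix. For the log-Euclidean divergence, Theorem~\ref{thm:hull} characterizes the estimator, but Example~\ref{ex:LE} shows that a formula for it must use more than the generator. We leave this case open, as well as the statistical choice of the radius above the threshold.

\appendix
\section*{Appendix}

\section{Side Results}

The second-order argument in part~(ii) of the first lemma is classical in allocation problems with S-shaped returns; see \citet{Gin74}.

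\begin{lemma}[Linear maximization over $K$]\label{lem:lin}
Let Assumption~\ref{ass:aff} hold, let $c\ne0$, and let $z$ maximize $\la c,\cdot\ra$ over $K$.
\begin{enumerate}
\item We have $\sum_ig(z_i)=\rho$, and there is $\theta>0$ with $g'(z_i)=\theta c_i$ for all $i$. If $c_i>c_j$, then $z_i>z_j$.
\item Under Assumption~\ref{ass:infl}, at most one index $k$ has $z_k>x_0$. Such an index satisfies $c_k=\max_ic_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A nonzero linear function has no interior maximizer, so the constraint is active. Its gradient is nonzero because $z\ne\mathbf1$. The Karush--Kuhn--Tucker conditions therefore hold, and the multiplier is positive because $c\neq0$. If $c_i>c_j$, then exchanging $z_i$ and $z_j$ shows that $z_i\ge z_j$. Equality is impossible since $g'(z_i)\ne g'(z_j)$.

(ii) Suppose that $z_i,z_j>x_0$ with $i\ne j$. Then $c_i,c_j>0$. Along the direction $c_je_i-c_ie_j$ the objective is constant, while the constraint function has zero first derivative and negative second derivative. A small step gives a maximizer at which the constraint is inactive, contradicting (i). An index with $z_k>x_0$ therefore carries the largest coordinate, and the last claim follows from (i).
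\end{proof}

The gradient of the objective of \eqref{Vec} has the entries $c_i(x)=1/x_i-\tau\lh_i^2x_i$. By strict concavity,
\begin{equation}\label{eq:foc}
x=x\opt\quad\Longleftrightarrow\quad x\text{ maximizes }\la c(x),\cdot\ra\text{ over }\conv K .
\end{equation}
We write $c\opt=c(x\opt)$. Assumption~\ref{ass:rad} is equivalent to $c\opt\ne0$.

\begin{lemma}[Gradient at the solution]\label{lem:grad}
Let Assumptions~\ref{ass:aff} and~\ref{ass:rad} hold.
\begin{enumerate}
\item We have $c_1\opt\ge\dots\ge c_p\opt$.
\item The vector $x\opt$ is a convex combination of at most $p$ maximizers of $\la c\opt,\cdot\ra$ over $K$.
\item The numbers $c_i\opt$, $x_i\opt-1$, $t-s_i\opt$ and $t-\lh_i$ have the same sign in $\{-1,0,1\}$.
\item If $x\opt\in K$, then $\Sigma\opt=\Ssm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $i<j$ and $c_i\opt<c_j\opt$. By \eqref{eq:foc} and the symmetry of $\conv K$, we have $x_i\opt\le x_j\opt$. Together with $\lh_i\le\lh_j$ this gives $c_i\opt\ge c_j\opt$, a contradiction.

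(ii) By \eqref{eq:foc}, every point of $K$ with positive weight in a representation of $x\opt$ is a maximizer. The maximizers lie in a hyperplane, so $p$ of them suffice by Carath\'eodory's theorem.

(iii) For each maximizer $z$, Lemma~\ref{lem:lin}(i) shows that $z_i-1$ has the sign of $c_i\opt$. By (ii), so does $x_i\opt-1$. It remains to note that $c_i\opt x_i\opt=1-\tau(s_i\opt)^2$ and $t-\lh_i=(t-s_i\opt)+\lh_i(x_i\opt-1)$.

(iv) Apply Lemma~\ref{lem:lin}(i) to $z=x\opt$. Multiplying $c_i\opt=g'(x_i\opt)/\theta$ by $x_i\opt$ gives \eqref{eq:sm} with $a=s_i\opt$, $b=\lh_i$ and $\gamma=1/\theta$. The constraint is active, so $\gamma=\gamma\opt$.
\end{proof}

\begin{lemma}[Every boundary point is a solution]\label{lem:real}
Let $x$ maximize $\la c,\cdot\ra$ over $\conv K$, where $c\ne0$. Choose $\eta>0$ with $\eta c_ix_i<1$ for all $i$, and put $\lh_i=t\sqrt{1-\eta c_ix_i}/x_i$. Then $x$ solves \eqref{Vec} for these eigenvalues, and $c(x)=\eta c$.
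\end{lemma}

\begin{proof}
Substitution gives $c(x)=\eta c$. Now use \eqref{eq:foc}, which does not depend on the order of the $\lh_i$.
\end{proof}

For the generators \eqref{eq:AB} we use $m=m(x)$ as a coordinate on $J$. Put $\kappa=1+\alpha-\beta$ and
\[
L=1+\beta m,\qquad R=(1-\alpha m)(1+\beta m),\qquad P=R-m=1-\kappa m-\alpha\beta m^2 .
\]
Primes on $P$ and $R$ denote derivatives in $m$. Note that $2P-mP'=2-\kappa m$. Where $g''\neq0$, define the operator $\mathcal D=(g'/g'')\,d/dx$. In terms of the slope $v=g'(x)$, it equals $v\,d/dv$.

\begin{lemma}[Log-determinant generators]\label{lem:AB}
Assumption~\ref{ass:AB} implies Assumptions~\ref{ass:aff} and~\ref{ass:infl} with $x_0<\infty$, and $g'(x)\to0$ as $x\to\infty$. On $J$ we have $L>0$, $R>0$, $P'<0$, $dm/dx=R/x$ and $g''=P/x^2$. Moreover, $m_0\Let m(x_0)$ satisfies $0<\kappa m_0<2$, and
\begin{equation}\label{eq:g12}
g_1\Let\mathcal Dg=\frac{m^2}{P},\qquad g_2\Let\mathcal D^2g=\frac{m^2(2-\kappa m)R}{P^3}.
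\end{equation}
\end{lemma}

\begin{proof}
If $\beta\ge0$, then $J=(0,\infty)$, because $\beta\le\nu$. If $\beta<0$, then $J=(\xl,\infty)$, where $\xl\in(0,1)$ is the simple zero of $1-\beta\mu$. From $m=\mu/(1-\beta\mu)$ we obtain
\[
L=\frac1{1-\beta\mu}>0,\qquad \mu=\frac mL,\qquad \frac{dm}{d\mu}=L^2,\qquad x\frac{d\mu}{dx}=x^{-\nu}=1-\nu\mu=\frac{1-\alpha m}{L}.
\]
Hence $x\,dm/dx=R=L^2(1-\nu\mu)>0$, and $g''=(R-m)/x^2$. Since $m$ is strictly increasing and $m(1)=0$, the integral of $m/x$ diverges at $\infty$, and also at $0$ when $\xl=0$. When $\xl>0$ it diverges at the simple pole $\xl$ of $m$. This proves Assumption~\ref{ass:aff}.

Next, $P'=-(1-\nu)-2\alpha L<0$, because $(\alpha,\nu)\ne(0,1)$. In particular $\kappa=-P'(0)>0$. Let $x\to\infty$. If $\alpha>0$, then $m\to1/\alpha$ and $P\to-1/\alpha$. If $\alpha=0$, then $m$ equals $\log x$ or $(x^\beta-1)/\beta$ with $0<\beta<1$, and $P\to-\infty$. In both cases $g'=m/x\to0$. Since $P(0)=1$, the function $P$ changes sign exactly once, at some $m_0>0$. This proves Assumption~\ref{ass:infl}, and $2-\kappa m_0=-m_0P'(m_0)>0$. Finally, \eqref{eq:g12} follows from $g_1=(g')^2/g''$ and $\mathcal D=(mR/P)\,d/dm$.
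\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:two}. Its proof compares the two branches of the curve $x\mapsto(g'(x),m(x))$ with the osculating conic at $x_0$. The exponent $2/3$ comes from the classical differential equation of conics, and the comparison is in the spirit of the theorems surveyed by \citet{GTT13}. No result from that theory is needed.

\begin{lemma}[Comparison of the two branches]\label{lem:ratio}
Let Assumption~\ref{ass:AB} hold and let $u\le1$. Then $g_2(\psi(ug'(y)))/|g_2(y)|$ is nondecreasing in $y$ on the interval $\{y>x_0:\kappa m(y)<2\}$.
\end{lemma}

\begin{proof}
We work on the part of $J$ where $\kappa m<2$, and we set $W=\big(xR^2/(2-\kappa m)\big)^{2/3}$. Primes on $W$ denote derivatives in $m$.

\textbf{Step 1.} We show that $W''\ge0$ and $W'''\ge0$. Since $2-\kappa m=L(2-(1+\nu)\mu)$, we have $W=L^2U(\mu)$, where
\[
U(\mu)=\left(\frac{(1-\nu\mu)^{2-1/\nu}}{2-(1+\nu)\mu}\right)^{2/3}\quad(\nu>0),\qquad
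U(\mu)=\left(\frac{e^\mu}{2-\mu}\right)^{2/3}\quad(\nu=0).
\]
For $\nu\in(0,1]$ and $k\ge1$,
\[
(\log U)^{(k)}=\tfrac23(k-1)!\left[\Big(\frac2{1+\nu}-\mu\Big)^{-k}-\Big(2-\frac1\nu\Big)\Big(\frac1\nu-\mu\Big)^{-k}\right]\ge0,
\]
because $\mu<2/(1+\nu)\le1/\nu$ and $2-1/\nu\le1$. For $\nu=0$ these derivatives are clearly positive. Therefore $U'''\ge0$ and $UU''\ge(U')^2$. Using $d\mu/dm=L^{-2}$, we find
\[
W''=2\beta^2U+\frac{2\beta U'}{L}+\frac{U''}{L^2}\ge U\Big[\beta^2+\Big(\beta+\frac{U'}{LU}\Big)^2\Big]\ge0,\qquad W'''=\frac{U'''}{L^4}\ge0 .
\]

\textbf{Step 2.} Regard $v=g'(x)=m/x$ as a function of $m$. Then
\[
v_m=\frac{P}{xR},\qquad v_{mm}=\frac{P'R-PR'-P}{xR^2}=-\frac{2-\kappa m}{xR^2}=-W^{-3/2}.
\]
Put $Y=v_m^2W$. By \eqref{eq:g12}, $|g_2|=v^2Y^{-3/2}$. On either side of $x_0$ we may use $v$ as the variable, and then
\[
\frac{dY}{dv}=-2W^{-1/2}+v_mW',\qquad \frac{d^2Y}{dv^2}=W''.
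\]
Let $w_0=g'(x_0)$ and $\sigma=w_0-v\ge0$. Write $Y_-(\sigma),m_-(\sigma)$ for the values on the branch $x\le x_0$, and $Y_+(\sigma),m_+(\sigma)$ for those on the branch $x\ge x_0$. Both $Y_\pm$ vanish at $0$, have the initial slope $A_1=2W(m_0)^{-1/2}>0$, and are convex. Hence both are increasing.

Let $A_2=W''(m_0)/2\ge0$ and $Y_0(\sigma)=\sigma(A_1+A_2\sigma)$. Taylor's formula gives
\[
\frac{Y_\pm(\sigma)}{Y_0(\sigma)}=1+\frac{\sigma}{A_1+A_2\sigma}\int_0^1(1-h)\big[W''(m_\pm(h\sigma))-W''(m_0)\big]\,dh .
\]
The factor before the integral is positive and increasing. By Step~1, the integral is nonnegative and nondecreasing on the $+$ branch. It is nonpositive and nonincreasing on the $-$ branch. Thus $Y_+/Y_0$ and $Y_0/Y_-$ are both nondecreasing in $\sigma$.

\textbf{Step 3.} Let $w=g'(y)\in(0,w_0)$, which decreases in $y$. Since $g_2\ge0$ on the convex branch, the ratio in the lemma equals
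\[
u^2\left(\frac{Y_+(w_0-w)}{Y_-(w_0-uw)}\right)^{3/2}.
\]
We must show that it is nonincreasing in $w$. For $u\le0$ this holds because $Y_\pm$ are increasing. For $0<u\le1$, the quotient in parentheses is the product
\[
\frac{Y_+}{Y_0}(w_0-w)\cdot\frac{Y_0}{Y_-}(w_0-uw)\cdot\frac{w_0-w}{w_0-uw}\cdot\frac{A_1+A_2w_0-A_2w}{A_1+A_2w_0-A_2uw}.
\]
All four factors are positive. The first two are nonincreasing in $w$ by Step~2, and the last two because $u\le1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hull}}

Since $\nabla\ell(\Sigma)=\Sigma^{-1}-\tau\Sigma$, we have
\begin{equation}\label{eq:tangent}
f(\Sigma,\Sigma^{-1},S)=p+\ell(\Sigma)+\la\nabla\ell(\Sigma),S-\Sigma\ra .
\end{equation}
This is affine in $S$, so its suprema over $\B$ and $\mathcal C$ agree.

Suppose that $\mathcal C\cap\PD=\emptyset$. Take a matrix of maximal rank in $\mathcal C$ and a unit vector $u$ in its kernel. Then $Su=0$ for all $S\in\mathcal C$, since otherwise averaging would raise the rank. For $\Sigma=t(I-uu^\top)+\varepsilon uu^\top$, expression \eqref{eq:tangent} equals $p+\ell(\Sigma)-1+\tau\varepsilon^2$ on $\mathcal C$. It tends to $-\infty$ as $\varepsilon\downarrow0$.

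Now suppose that $\mathcal C\cap\PD\neq\emptyset$. The function $\ell$ is strictly concave, and its superlevel sets are compact subsets of $\PD$. This proves (i). The first-order condition reads $\la\nabla\ell(\Sigma\opt),S-\Sigma\opt\ra\le0$ on $\mathcal C$, with equality at $S=\Sigma\opt$. So the worst-case loss of $\Sigma\opt$ is $p+\ell(\Sigma\opt)$. For $\Sigma\ne\Sigma\opt$, strict concavity and \eqref{eq:tangent} give $f(\Sigma,\Sigma^{-1},\Sigma\opt)>p+\ell(\Sigma\opt)$. This proves (ii).

Applied to a singleton $\{S\}$, the above shows that $\inf_\Sigma f(\Sigma,\Sigma^{-1},S)=p+\ell(S)$, with $\ell(S)=-\infty$ for singular $S$. The exchanged problem thus has the value $p+\sup_{\B}\ell$. For closed $\B$ this supremum is attained whenever it is finite. Part (iii) now follows from the uniqueness of $\Sigma\opt$. \qed

\subsection{Proof of Proposition~\ref{prop:vec}}

Work in the basis $\Vh$, so that $\Sh$ is diagonal. Conjugation by a diagonal sign matrix preserves $\Sh$, and hence $\B$ and $\mathcal C$. It also preserves $\ell$. By uniqueness it fixes $\Sigma\opt$, which is therefore diagonal.

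Let Assumption~\ref{ass:aff} hold. By the theorems of Schur and Rado, the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector \citep{MOA11}. So the diagonal of $\Sh^{-1/2}S\Sh^{-1/2}$ lies in the compact convex set $\conv K$ for every $S\in\B$, and hence for every $S\in\mathcal C$. Conversely, $\Sh\diag(z)\in\B$ for $z\in K$. The diagonal matrices in $\mathcal C$ are thus exactly the matrices $\Sh\diag(x)$ with $x\in\conv K$. On them, $\ell$ equals the objective of \eqref{Vec} plus a constant. \qed

\subsection{Proof of Proposition~\ref{prop:worst}}

(i) By Lemma~\ref{lem:lin}, a maximizer has the form $z_i=\psi(\theta c_i)$ with $\sum_ig(\psi(\theta c_i))=\rho$. This sum is strictly increasing in $\theta>0$, so $\theta$ is unique.

(ii) Let $z$ be a maximizer. If some $z_k$ exceeds $x_0$, then $r_k=1$ by Lemma~\ref{lem:lin}(ii), and we exchange coordinates $1$ and $k$. In either case we now have a maximizer with $z_i\le x_0$ for all $i\ge2$. Put $y=z_1$. Lemma~\ref{lem:lin}(i) gives $g'(y)=\theta>0$ and $z_i=\psi(r_ig'(y))$ for $i\ge2$. Thus $y>1$, $z=z(y)$ and $T_r(y)=\rho$. On the other hand, if $T_r(y)=\rho$ and $r_k=1$, then $z^{(k)}(y)$ lies in $K$ and has the payoff $Q_r(y)$. These two facts give the claim. \qed

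\subsection{Proof of Theorem~\ref{thm:main}}

If $\lh_1\ge t$, then $c\opt$ has no positive entry by Lemma~\ref{lem:grad}(iii). Proposition~\ref{prop:worst}(i) and Lemma~\ref{lem:grad}(ii) give $x\opt\in K$, and Lemma~\ref{lem:grad}(iv) proves (i). Now let $\lh_1<t$.

\textbf{Step 1.} We construct an admissible measure. By Lemma~\ref{lem:grad}, $\eta\Let c_1\opt>0$ and $r\Let c\opt/\eta\in\mathcal R$. Let $\mathcal I=\{i:r_i=1\}$. By Lemma~\ref{lem:grad}(ii) and Proposition~\ref{prop:worst}(ii), $x\opt$ is the expectation of $z^{(k)}(y)$ for a random pair $(y,k)$ that takes at most $p$ values in $M(r)\times\mathcal I$. Let $\pi$ be the law of $y$. Taking expectations and using $y\ge\psi(g'(y))$, we obtain
\begin{equation}\label{eq:balance}
x_i\opt=\Psi_\pi(r_i)\ \ (i\notin\mathcal I),\qquad x_i\opt\ge\Psi_\pi(1)\ \ (i\in\mathcal I),\qquad \sum_{i\in\mathcal I}\big(x_i\opt-\Psi_\pi(1)\big)=\bar y_\pi-\Psi_\pi(1).
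\end{equation}
By the definition of $\chi$, we have $x_i\opt=\chi(\eta r_i,\lh_i)$ for all $i$. For $i\notin\mathcal I$ this gives $\chi(\eta,\lh_i)<x_i\opt<\Psi_\pi(1)$. The last identity in \eqref{eq:balance} is therefore \eqref{eq:level}, and $\eta_\pi=\eta>0$. The function $u\mapsto\Psi_\pi(u)-\chi(\eta u,\lh_i)$ is strictly increasing, so the first two relations in \eqref{eq:balance} give $u_\pi(\lh_i)=r_i$. Hence $r^\pi=r$, and $\pi$ is admissible.

\textbf{Step 2.} Let $\pi$ be any admissible measure. Put $\eta=\eta_\pi$, $r=r^\pi$ and $x_i=\chi(\eta r_i,\lh_i)$, so that $c(x)=\eta r$. By \eqref{eq:Phi}, the set $\mathcal I=\{i:r_i=1\}$ consists of the indices with $\chi(\eta,\lh_i)\ge\Psi_\pi(1)$. Equations \eqref{eq:level} and \eqref{eq:Phi} then show that $x$ satisfies \eqref{eq:balance}.

Let $\Delta=\bar y_\pi-\Psi_\pi(1)\ge0$. Draw $y$ from $\pi$. If $\Delta>0$, draw $k\in\mathcal I$ independently with the probabilities $(x_k-\Psi_\pi(1))/\Delta$. If $\Delta=0$, take $k=1$. By \eqref{eq:balance}, the expectation of $z^{(k)}(y)$ is $x$. Each realization maximizes $\la r,\cdot\ra$ over $K$, by admissibility and Proposition~\ref{prop:worst}(ii). So $x$ lies in $\conv K$ and maximizes $\la c(x),\cdot\ra$ there. By \eqref{eq:foc}, $x=x\opt$. Since $\lh_ix_i=\Phi(\pi,\lh_i)$, Proposition~\ref{prop:vec} and Theorem~\ref{thm:hull} complete the proof. \qed

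\subsection{Proof of Theorem~\ref{thm:shrink}}

Part (i) is Lemma~\ref{lem:grad}(iii). For (ii) we drop the stars. Write $x=\sum_k\omega_kz^k$ as in Lemma~\ref{lem:grad}(ii), where $g'(z_i^k)=\theta_kc_i$ and $\theta_k>0$. Let $\lh_i<\lh_j$, so that $c_i\ge c_j$.

If $c_i=c_j$, then $x_i>x_j$, because $\chi$ decreases strictly in its second argument. If $c_i>c_j$, then $z_i^k>z_j^k$ for all $k$ by Lemma~\ref{lem:lin}(i), and again $x_i>x_j$. This proves $s_j/s_i<\lh_j/\lh_i$.

It remains to show that $s_i<s_j$. If $\lh_i\le t\le\lh_j$, this follows from (i). If $\lh_j<t$, then $c_i\ge c_j>0$, and
\[
1/s_i-\tau s_i=c_i/\lh_i>c_j/\lh_j=1/s_j-\tau s_j .
\]
If $\lh_i>t$, then all $z_i^k$ and $z_j^k$ lie in $(\xl,1)$, where $g'=m/x$ is strictly increasing. So $c_i=c_j$ would give $x_i=x_j$, which is false. Hence $c_i>c_j$ and $z_i^k>z_j^k$ for all $k$, and
\[
1-\tau s_i^2=c_ix_i=\sum_k\frac{\omega_k}{\theta_k}m(z_i^k)>\sum_k\frac{\omega_k}{\theta_k}m(z_j^k)=1-\tau s_j^2 .
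\]
In each case $s_i<s_j$. Equal nominal eigenvalues give equal $s_i$, by symmetry and uniqueness. The claim on the condition number is then (ii) with $(i,j)=(1,p)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

\textbf{Part (i).} Fix $r\in\mathcal R$ and write $T=T_r$ and $Q=Q_r$. The function $T$ is continuous, tends to $0$ at $1$ and tends to $\infty$ at $\infty$. It is strictly increasing on $(1,x_0]$, because there $g'(y)$ increases and no coordinate of $z(y)$ moves towards $1$.

For $y>x_0$ put $N_k(y)=\sum_ig_k(z_i(y))$ for $k=1,2$. Differentiating $g'(z_i(y))=r_ig'(y)$ gives
\begin{equation}\label{eq:TN}
T'=\frac{g''(y)}{g'(y)}N_1,\qquad N_1'=\frac{g''(y)}{g'(y)}N_2,\qquad Q'=\frac{T'}{g'(y)},
\end{equation}
and the factor $g''(y)/g'(y)$ is negative.

By \eqref{eq:g12}, $g_2(z_i(y))\ge0$ for $i\ge2$. If $\kappa m(y)\ge2$, then also $g_2(y)\ge0$, and so $N_2(y)\ge0$. If $\kappa m(y)<2$, then $g_2(y)<0$, and
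\[
\frac{N_2(y)}{|g_2(y)|}=-1+\sum_{i=2}^p\frac{g_2(z_i(y))}{|g_2(y)|}
\]
is nondecreasing by Lemma~\ref{lem:ratio}. Hence $\{N_2<0\}$ is an initial segment of $(x_0,\infty)$, possibly empty. By \eqref{eq:TN}, $N_1$ increases on this segment and is nonincreasing after it. It follows that $\{T'<0\}=\{N_1>0\}$ is an interval.

This interval is bounded because $T\to\infty$. The function $N_1$ is real-analytic and not identically zero, so its zeros are isolated. We conclude that there are $x_0\le y'\le y''<\infty$ such that $T$ increases strictly on $(1,y']$, decreases strictly on $[y',y'']$ and increases strictly on $[y'',\infty)$. Thus $T=\rho$ has at most three roots.

If there are three roots $y_1<y_2<y_3$, then $y_2>x_0$ and $T<\rho$ on $(y_2,y_3)$. Integration by parts gives
\[
Q(y_3)-Q(y_2)=\int_{y_2}^{y_3}\frac{(T-\rho)'}{g'}\,dy=\int_{y_2}^{y_3}(T-\rho)\frac{g''}{(g')^2}\,dy>0 .
\]
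So $y_2\notin M(r)$.

\textbf{Part (ii).} Take $p\ge3$ and $r=(1,\dots,1,-1)$. We vary the radius and write $M_\rho$ for $M(r)$. Let $\rho_1=T_r(x_0)\ge(p-1)g(x_0)$. For $\rho\le\rho_1$, let $y(\rho)$ be the unique root of $T_r=\rho$ in $(1,x_0]$. It is continuous in $\rho$. If $\rho\le g(x_0)$, it is the only root, so $y(\rho)\in M_\rho$.

Since $g'\to0$, we have $g(px_0)\le\rho_1$ for large $p$. The vector $(px_0,1,\dots,1)$ is then feasible at the radius $\rho_1$, and its payoff exceeds $(p-1)x_0>Q_r(x_0)$. Hence $y(\rho_1)\notin M_{\rho_1}$.

The maximum of $\la r,\cdot\ra$ over $K$ is continuous in $\rho$. Continuity from the right follows from compactness, and continuity from the left follows by moving a maximizer slightly towards $\mathbf1$. So there is a largest $\rho^\circ\le\rho_1$ with $y_1\Let y(\rho^\circ)\in M_{\rho^\circ}$. It satisfies $\rho^\circ<\rho_1$, and thus $y_1<x_0$. For $\rho\in(\rho^\circ,\rho_1]$, the elements of $M_\rho$ exceed $x_0$ and are uniformly bounded. Letting $\rho\downarrow\rho^\circ$ along a subsequence gives $y_2\in M_{\rho^\circ}$ with $y_2\ge x_0$. By part (i), $M_{\rho^\circ}=\{y_1,y_2\}$.

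Fix the radius $\rho^\circ$, and apply Lemma~\ref{lem:real} to $c=r$ and $x=(z(y_1)+z(y_2))/2$. Since $x_1\ge x_2=\dots=x_{p-1}>1>x_p$, the resulting eigenvalues are nondecreasing and $\lh_1<t$. Also $c\opt\neq0$, so admissible measures exist by Theorem~\ref{thm:main}. Step~2 of its proof shows that each of them has $c\opt=\eta_\pi r^\pi$, and hence $r^\pi=r$.

Suppose that $\delta_y$ is admissible. Then $y\in\{y_1,y_2\}$, and $x_p=\psi(-g'(y))$ by \eqref{eq:balance}. As $x_p$ is the average of $\psi(-g'(y_1))$ and $\psi(-g'(y_2))$, we get $g'(y_1)=g'(y_2)$. But then $T_r(y_2)-T_r(y_1)=g(y_2)-g(y_1)>0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:radius}}

\textbf{Part (i).} For $y>x_0$, let $\tilde y=\psi(g'(y))\in(1,x_0)$ be the point of the convex branch with the same slope. Let $w_0=g'(x_0)$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:pair}
g_1(y)+g_1(\tilde y)<0\qquad\text{and}\qquad g(y)+g(\tilde y)>2g(x_0).
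\end{equation}
For $m>0$, \eqref{eq:g12} gives $\mathcal D(g_1^{-2})=-2g_2/g_1^3=-E(m)$, where
\[
E(m)=\frac2m\Big(\frac2m-\kappa\Big)\Big(\frac1m-\alpha\Big)\Big(\frac1m+\beta\Big).
\]
While $\kappa m<2$, all four factors are positive and strictly decreasing. For $\kappa m\ge2$ we have $E\le0$. Thus $E(m)>E(m_0)$ for $0<m<m_0$, and $E(m)<E(m_0)$ for $m>m_0$. The function $g_1^{-2}=P^2/m^4$ vanishes at $x_0$. On either branch, its value at the slope $w$ is therefore $\int_w^{w_0}E\,dv/v$. This gives $g_1(\tilde y)^{-2}>g_1(y)^{-2}$. Since $g_1(y)<0<g_1(\tilde y)$, the first inequality in \eqref{eq:pair} follows.

The derivative of $g(y)+g(\tilde y)$ in $y$ is $(g''(y)/g'(y))(g_1(y)+g_1(\tilde y))$, which is positive. The sum tends to $2g(x_0)$ as $y\downarrow x_0$. This proves the second inequality.

\textbf{Step 2.} We show that
\begin{equation}\label{eq:slope}
g_1(z)\le\frac{g_1(\tilde y)}{g(\tilde y)}\,g(z)\qquad\text{for all }z\in(\xl,\tilde y].
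\end{equation}
Both $g_1$ and $g$ vanish at $1$. On each side of $1$ we regard $g_1$ as a function of $g$. Its slope is
\[
\frac{dg_1}{dg}=\frac{g_2}{g_1}=\frac{2-\kappa m}{P}\cdot\frac RP=\Big(2-\frac{mP'}{P}\Big)\Big(1+\frac mP\Big).
\]
For $m<0$ the two factors lie in $(0,2)$ and $(0,1)$. So $g_1\le2g$ on $(\xl,1]$. The polynomial $P$ has degree at most two and a real root, so all its roots are real and $\log P$ is concave where $P>0$. Hence $-P'/P$ is positive and nondecreasing on $[0,m_0)$, and the slope increases there from the value $2$. It follows that $g_1/g$ is nondecreasing and at least $2$ on $(1,x_0)$. This proves \eqref{eq:slope}.

\textbf{Step 3.} Let $r\in\mathcal R$, and let $y>x_0$ satisfy $T_r(y)\le2g(x_0)$. By \eqref{eq:pair},
\[
\sum_{i=2}^pg(z_i(y))<g(\tilde y).
\]
In particular $r_i<1$ for all $i\ge2$. Moreover, \eqref{eq:slope} and \eqref{eq:pair} give $N_1(y)\le g_1(y)+g_1(\tilde y)<0$. By \eqref{eq:TN}, $T_r'(y)>0$.

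Now let $\rho\le2g(x_0)$, and suppose that $T_r=\rho$ has roots $y_1<y_2$. Since $T_r$ increases strictly on $(1,x_0]$, we have $y_2>x_0$, and so $T_r'(y_2)>0$. The minimum of $T_r$ on $[y_1,y_2]$ is then below $\rho$ and is attained at an interior point beyond $x_0$. There $T_r'=0$, a contradiction. So $T_r=\rho$ has a single root $y$.

If $y>x_0$, then only $k=1$ has $r_k=1$. If $y\le x_0$, then $z^{(k)}(y)=z(y)$ whenever $r_k=1$. In both cases $\la r,\cdot\ra$ has a unique maximizer over $K$, by Proposition~\ref{prop:worst}(ii).

\textbf{Step 4.} Every vector with a positive entry can be brought into $\mathcal R$ by a permutation and a positive scaling. By Step~3 and Proposition~\ref{prop:worst}(i), every nonzero linear function has a unique maximizer over $K$. This point is then also its unique maximizer over $\conv K$. By the supporting hyperplane theorem, the boundary of $\conv K$ lies in $K$. Since $K$ is star-shaped about the interior point $\mathbf 1$, we get $K=\conv K$.

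If $S\in\conv\B$, the majorization argument in the proof of Proposition~\ref{prop:vec}, applied in an eigenbasis of $\Sh^{-1/2}S\Sh^{-1/2}$, puts the spectrum of this matrix in $\conv K=K$. So $\B$ is convex. Finally, Assumption~\ref{ass:rad} is now equivalent to $\rho<\rho_{\max}$. If it holds, Lemma~\ref{lem:grad}(iv) gives $\Sigma\opt=\Ssm$. Otherwise $\Sigma\opt=tI$.

\textbf{Part (ii).} Choose $a>x_0$ with $2g(a)=\rho$. By strict concavity, $g(a+\varepsilon)+g(a-\varepsilon)<\rho$ for some small $\varepsilon>0$. The same inequality holds for some $a'>a$. The vectors $(a'\pm\varepsilon,a'\mp\varepsilon,1,\dots,1)$ then lie in $K$, but their midpoint does not. So neither $K$ nor $\B$ is convex.

Follow the ray from $\mathbf 1$ through this midpoint to a boundary point $x$ of $\conv K$. Since $K$ is star-shaped, $x\notin K$. Lemma~\ref{lem:real}, applied with a supporting vector at $x$, gives nominal eigenvalues for which $x\opt=x\notin K$. Reordering the coordinates does not affect this property. The solution $x\opt$ is continuous in $\lh$, being the unique maximizer of a jointly continuous function over a fixed compact set. As $K$ is closed, $x\opt\notin K$ holds on a nonempty open set of matrices $\Sh$.

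On this set $\Sigma\opt\notin\B$. Also $\rho<\rho_{\max}$, since otherwise $\Sigma\opt=tI\in\B$. Because $\Ssm\in\B$, we have $\Sigma\opt\ne\Ssm$. The minimax equality fails by Theorem~\ref{thm:hull}(iii). \qed

\end{document}
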